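# On the Number of Examples Single-Pass Span Rules Need to Beat Chance on Binary Input Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Span rules update a linear threshold neuron within the span of its current weights and current example. It is known that they cannot fit every linearly separable stream in one pass, but the known counterexample forces only one error and uses specially chosen streams. In this work we determine how large the failure can be, and how long it can last, when the examples are independent and identically distributed. For every large input dimension $N$ and every fixed initial weight vector, we construct a linearly separable distribution of binary examples on which every span rule, with high probability, has accuracy at most $1/2+o(1)$ after $o(N^2\log N)$ examples. The same bound holds on the rule's own training data once it has seen $\omega(N)$ examples. Both bounds persist if the rule may store up to $0.99N$ vectors, with the extra ones starting at zero. Conversely, we construct a span rule, unrestricted in computation and precision, that reaches any fixed accuracy below 1 on every separable distribution from $O(N^2\log N)$ examples. For error $1/N\le\epsilon\le0.49$, the distribution-free sample complexity of span rules on binary inputs is $\Theta(N^2\log N/\epsilon)$.

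## 1. Introduction

Many classical learning rules, including the perceptron (Rosenblatt, 1958) and the Widrow-Hoff rule (Widrow & Hoff, 1960), rescale the weight vector and then add a multiple of the current input. Liu et al. (2024) call these "span rules," and allow both coefficients to be arbitrary functions of the weights and the example. They show that for $N\ge8$ binary inputs, every span rule misclassifies one of its training examples on some linearly separable stream.

That result leaves room for span rules to be nearly as good as unrestricted learners. It does not exclude a rule that always fits 99% of its training data. It also does not address randomly sampled data or generalization, both of which Liu et al. raise as future work. An unrestricted learner fits all of its training data and generalizes well after $O(N)$ random examples (Blumer et al., 1989).

This paper shows how far the impossibility result extends in these directions. **(i)** Given the initial weights, there is a separable distribution on which all span rules stay at chance level for $o(N^2\log N)$ examples. After $N^{3/2}$ examples, they misclassify at least a $1/2-O(N^{-1/4})$ fraction of their own training set with high probability. Momentum, averaging, and a replay buffer holding any fixed fraction of $N$ examples (below 1) do not help. **(ii)** The length $N^2\log N$ is optimal up to a constant factor. A single span rule, with unrestricted computation and precision, learns every separable distribution to any fixed accuracy from that many examples. At constant error, the span constraint therefore multiplies the worst-case sample complexity by $\Theta(N\log N)$.

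## 2. Learning Model

We use the neuron of Liu et al. (2024), which outputs $\mathrm{sign}(w^\top x)$ on inputs from the half cube

$$H^N=\{x\in\{-1,+1\}^N : x[1]=-1\}.$$

An example $(x,y)$ with label $y\in\{-1,+1\}$ is determined by its ***signed example*** $z=xy$, which can be any vertex of $\{-1,+1\}^N$. The weights $w$ ***fit*** the example if $w^\top z>0$.

**Definition 2.1** (Liu et al., 2024). A ***span rule*** starts from a fixed vector $w^{(0)}$ and updates

$$w^{(t)}=\alpha^{(t)}w^{(t-1)}+\beta^{(t)}x^{(t)},$$

where $\alpha^{(t)}>0$ and $\beta^{(t)}\in\mathbb R$ are functions of $(w^{(t-1)},x^{(t)},y^{(t)})$.

Our lower bound applies to a wider family, whose members store several vectors and recombine them freely.

**Definition 2.2.** An ***$r$-vector span rule*** starts from a fixed vector $w^{(0)}$ and the subspace $U_0=\mathrm{span}(w^{(0)})$. At time $t$ it selects a subspace $U_t$ and weights $w^{(t)}\in U_t$ with

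$$U_t\subseteq U_{t-1}+\mathrm{span}(x^{(t)}),\qquad \dim U_t\le r.$$

These selections may depend arbitrarily on the first $t$ examples and on an independent random seed.

Every span rule is a 1-vector span rule. Adding momentum or iterate averaging gives $r=2$, and unlimited replay from a buffer of $b$ examples gives $r=b+1$.

A distribution $P$ of signed examples is ***separable*** if some $w$ fits its entire support. The training stream $z^{(1)},z^{(2)},\dots$ consists of independent draws from $P$. The test and training accuracies are

$$\mathrm{acc}(w)=\Pr_{z\sim P}[w^\top z>0],\qquad \widehat{\mathrm{acc}}_t(w)=\frac1t\,\bigl|\{i\le t:w^\top z^{(i)}>0\}\bigr|.$$

We write $w_I$ for the restriction of $w$ to a coordinate set $I$, $\|\cdot\|$ for the Euclidean or operator norm, and $Q^+$ for the pseudo-inverse of $Q$.

## 3. Related Work

### 3.1. Limits of Span Rules

The closest earlier result is the infeasibility theorem of Liu et al. (2024). Older lower bounds treat learners whose weights lie in the span of all past examples (Kivinen et al., 1997; Warmuth & Vishwanathan, 2005). That family includes support vector machines, so the resulting sample bounds cannot exceed the order of the dimension at constant error. Other work establishes limitations of particular gradient methods (Evron et al., 2023; Barzilai & Shamir, 2026; Kovačević et al., 2026). To our knowledge, the sample complexity of the full family of span rules had not been determined.

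Streaming lower bounds for linear prediction restrict the number of stored bits (Dagan et al., 2019; Sharan et al., 2019). They do not apply to Definition 2.2, which allows the entire history to be remembered. Our Proposition 5.4 is related to the stage-by-stage analysis of Sharan et al., and to the fact that search along isotropic random directions needs $\Omega(N)$ steps to halve its error (Jägersküpper, 2007).

### 3.2. Weight Sizes of Threshold Functions

Integer weights of size $N^{O(N)}$ represent every threshold function on the cube (Muroga et al., 1961), and size $N^{\Omega(N)}$ is sometimes necessary (Håstad, 1994). Diakonikolas & Servedio (2009) give a distribution that forces weights $2^{\Omega(N)}$ at error $1/(N+2)$. Our distribution borrows Håstad's idea of ordering parity functions by degree. It also uses a random decisive position followed by random lower-order terms, as is common in lower bounds for comparing integers (e.g., Viola, 2015).

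### 3.3. Projection Methods and Rescaling

Our matching rule is a form of the randomized Kaczmarz method (Strohmer & Vershynin, 2009), run in a metric that spreads out the input directions. Such metrics originate with Forster (2002) and have been used to learn halfspaces (Diakonikolas et al., 2021). We obtain ours by adapting the reweighting procedure of Cohen et al. (2015). We then combine spectral sparsification (Batson et al., 2012) with sample compression (Littlestone & Warmuth, 1986) to transfer it to unseen examples.

## 4. Theoretical Results

We first state the lower and upper bounds, and then combine them to obtain the sample complexity. The two bounds are proved in Sections 5 and 6.

**Theorem 4.1.** *Fix $\kappa\in(0,1)$. There are constants $c,C>0$ such that, for all sufficiently large $N$ and every $w^{(0)}\in\mathbb R^N$, some separable distribution $P$ has the following property. For every $r$-vector span rule with $r\le(1-\kappa)N$ that starts from $w^{(0)}$, with probability at least $1-e^{-cN}$, all $1\le t\le N^2\log N$ satisfy*

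$$\mathrm{acc}(w^{(t)})\le\frac12+C\left(\sqrt{\frac{t}{N^2\log N}}+N^{-1/4}\right),\tag{1}$$

$$\widehat{\mathrm{acc}}_t(w^{(t)})\le\frac12+C\left(\sqrt{\frac{t}{N^2\log N}}+N^{-1/4}+\sqrt{\frac Nt}\right).\tag{2}$$

The rule is chosen after $P$, so it may know both $P$ and a separating vector. The distribution depends on $w^{(0)}$ only through a permutation of the coordinates. Some dependence is necessary, since otherwise $w^{(0)}$ could itself be a separator.

With high probability our streams contain no repeated input, so they are among the streams considered by Liu et al. (2024). Taking $t=\lceil N^{3/2}\rceil$ in (2) raises their single error to a $1/2-O(N^{-1/4})$ fraction of the stream.

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for all $N\ge2$, $\epsilon\in(0,1/2)$, $w^{(0)}\in\mathbb R^N$, and integers $T\ge CN^2\log(N/\epsilon)/\epsilon$. Some span rule in the sense of Definition 2.1, starting from $w^{(0)}$, satisfies*

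$$\mathrm{acc}(w^{(T)})\ge1-\epsilon\quad\text{and}\quad\widehat{\mathrm{acc}}_T(w^{(T)})\ge1-\epsilon$$

*with probability at least $1-e^{-N}$, for every separable $P$.*

Let $T^*(N,\epsilon,r)$ be the least $T$ for which some $r$-vector span rule achieves $\mathrm{acc}(w^{(T)})\ge1-\epsilon$ with probability at least $2/3$ on every separable distribution.

**Corollary 4.3.** *Fix $\kappa\in(0,1)$ and $\epsilon_0\in(0,1/2)$. Uniformly over $1\le r\le(1-\kappa)N$ and $1/N\le\epsilon\le\epsilon_0$, as $N\to\infty$,*

$$T^*(N,\epsilon,r)=\Theta\!\left(\frac{N^2\log N}{\epsilon}\right).$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, fix a rule and a constant $\epsilon_1\in(\epsilon_0,1/2)$. Take $P$ from Theorem 4.1, using $\kappa/2$ and the rule's initial vector. There is a constant $c'>0$ such that, with probability $1-o(1)$, any $(r+1)$-vector rule with that initial vector has error above $\epsilon_1$ at all times $1\le t\le t_0=c'N^2\log N$.

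Set $\rho=\epsilon/\epsilon_1$ and draw $z^\circ\sim P$. Let $P'$ return a fresh draw from $P$ with probability $\rho$, and $z^\circ$ otherwise. Then $P'$ is separable.

A randomized $(r+1)$-vector rule on a stream from $P$ can simulate the given rule on $P'$. It stores its first example as $z^\circ$, uses its later examples as the fresh draws, and inserts the copies of $z^\circ$ itself. Its subspace is the simulated subspace plus $\mathrm{span}(z^\circ)$.

If $T\le t_0/(10\rho)$, Markov's inequality shows that simulating $T$ steps consumes at most $t_0$ examples with probability at least $4/5$. Hence, with probability $4/5-o(1)$, the final error exceeds $\epsilon_1$ under $P$, and so exceeds $\rho\epsilon_1=\epsilon$ under $P'$. Some fixed $z^\circ$ attains this failure probability. □

By contrast, a rule with $r=N$ can retain the span of all its examples and fit every one. It needs only $O(N\log(1/\epsilon)/\epsilon)$ examples (Blumer et al., 1989).

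## 5. Hard Distribution

The distribution has informative coordinates $I$ and purely random coordinates $F$. We show that to beat chance by a constant, most weights on $F$ must be smaller than $\|w_I\|$ by a factor $N^{\Omega(N)}$. We then show that the best attainable ratio grows by only a constant factor every $\Theta(N)$ examples. Throughout this section $N$ is large and constants depend only on $\kappa$.

### 5.1. Construction

Set

$$k=\lfloor\tfrac18\log_2N\rfloor,\qquad s=2^k,\qquad B=\sqrt s,\qquad G=\lfloor\kappa N/(4s)\rfloor.$$

Then $s=\Theta(N^{1/8})$ and $G=\Theta(N^{7/8})$. Let $I$ be the positions of the $2sG\le\kappa N/2$ entries of $w^{(0)}$ that are smallest in magnitude, and let $F$ be the remaining positions.

List the subsets of $\{1,\dots,k\}$ as $S_1,\dots,S_s$ in order of non-decreasing size. Define vectors $p_\ell,q_\ell\in\mathbb R^s$, indexed by $\xi\in\{0,1\}^k$, by

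$$p_\ell[\xi]=\prod_{i\in S_\ell}\xi_i,\qquad q_\ell[\xi]=\prod_{i\in S_\ell}(2\xi_i-1).$$

The $q_\ell$ form an orthogonal basis. Substituting $\xi_i=(1+(2\xi_i-1))/2$ gives

$$p_\ell=2^{-|S_\ell|}\sum_{j:\,S_j\subseteq S_\ell}q_j.\tag{3}$$

Every index in this sum has $j\le\ell$. Moreover, $2^{|S_\ell|}\ge B$ when $\ell>s/2$, since at most half of the subsets have size below $k/2$.

A signed example $z\sim P$ is generated from $G$ blocks $v_1,\dots,v_G\in\{-1,0,1\}^s$ as follows.

1. Draw a level $\ell\in\{s/2+1,\dots,s\}$ and a block $g\in\{1,\dots,G\}$ uniformly and independently. Set $v_g=p_\ell$.
2. Independently for each $g'\ne g$, draw $j(g')$ uniformly from $\{1,\dots,\ell-1\}$. If $g'<g$, replace $j(g')$ by $\ell$ with probability $1/2$. Set $v_{g'}=\sigma_{g'}q_{j(g')}$, where $\sigma_{g'}$ is an independent uniform sign.
3. Write each block entry into its own pair of coordinates in $I$. An entry $\pm1$ becomes $\pm(1,1)$. An entry $0$ becomes $(1,-1)$ times an independent uniform sign.
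4. Fill the coordinates in $F$ with independent uniform signs.

Two independent draws agree up to sign with probability at most $2^{1-|F|}$, so repeated inputs are exponentially unlikely in a stream of polynomial length.

For a weight vector $w$, let $\bar w_g\in\mathbb R^s$ contain the sums of the weight pairs belonging to block $g$. Conditional on $(\ell,g)$,

$$w^\top z=\bar w_g^\top p_\ell+\sum_{g'\ne g}\sigma_{g'}\bar w_{g'}^\top q_{j(g')}+\sum_{i\in F}z[i]w[i]+X_0.\tag{4}$$

Here $X_0$ is a sum of within-pair weight differences with independent uniform signs, one for each zero of $p_\ell$. We call the first term of (4) the ***signal***.

**Proposition 5.1.** *The distribution $P$ is separable.*

*Proof.* Put zero weight on $F$ and equal weights within each pair, so that the last two terms of (4) vanish. Since the $q_j$ form a basis, we can arrange $\bar w_g^\top q_j=(s+1)^{jG+g}$ for all $j$ and $g$. By (3), the signal is at least $(s+1)^{\ell G+g}/s$. The magnitudes of the other terms are distinct powers of $s+1$ with positive exponents below $\ell G+g$. Their sum is strictly less than $(s+1)^{\ell G+g}/s$. □

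### 5.2. Precision Needed to Beat Chance

We use the Littlewood-Offord inequality of Erdős (1945). If $M$ real numbers of magnitude at least $\tau>0$ receive independent uniform signs, then their sum lies in any given half-open interval of length $2\tau$ with probability at most $\binom{M}{\lfloor M/2\rfloor}2^{-M}\le(M+1)^{-1/2}$.

**Proposition 5.2.** *Let $X=\sum_i\sigma_ib_i$ be a finite sum, where the $\sigma_i$ are uniform signs and all the variables $\sigma_i,b_i$ are independent. Suppose that $n$ of the $b_i$ each satisfy $\Pr[|b_i|\ge\tau]\ge\nu$, where $\tau,\nu>0$. Then for every $a\le2\tau$,*

$$\Pr[a+X>0]\le\frac12+\frac1{\sqrt{\nu(n+1)}}.$$

*Proof.* By symmetry of $X$, the left side is at most $1/2+\Pr[-2\tau<X\le0]$. Let $M$ count how many of the $n$ given coefficients have magnitude at least $\tau$. Conditioning on everything except their $M$ signs bounds the last probability by $\mathbb E(M+1)^{-1/2}$. The variable $M$ stochastically dominates a binomial with parameters $(n,\nu)$, so $\mathbb E(M+1)^{-1}\le1/(\nu(n+1))$. Jensen's inequality completes the proof. □

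**Proposition 5.3.** *Let $h,W\ge1$. If at least $h$ coordinates $i\in F$ satisfy $|w[i]|\ge\|w_I\|/W$, then*

$$\mathrm{acc}(w)\le\frac12+h^{-1/2}+O\left(N^{-1/4}+\sqrt{\frac{\log(NW)}{N\log N}}\right).$$

*Proof.* If $w_I=0$, then $w^\top z$ is symmetric and the claim is immediate. Otherwise set $\eta=\|w_I\|/W>0$ and $J=\lceil N^{5/8}\rceil\le G$. Define

$$a_{j,g}=|\bar w_g^\top q_j|,\qquad \mu_{\ell,g}=\max_{j<\ell}a_{j,g}\quad(2\le\ell\le s+1).$$

Let $\tau_\ell$ be the maximum of $\eta$ and the $J$-th largest of $\mu_{\ell,1},\dots,\mu_{\ell,G}$. The sequence $\tau_\ell$ is non-decreasing. Since $a_{j,g}\le\sqrt N\|w_I\|$, we have

$$\eta\le\tau_\ell\le\sqrt N\,W\eta.\tag{5}$$

Define the *advantage* of a pair $(\ell,g)$ as $\Pr[w^\top z>0\mid\ell,g]-1/2$. We bound its average over the $sG/2$ pairs by dividing them into three classes.

**Exceptional pairs** have $\mu_{\ell,g}>\tau_\ell$ or $a_{\ell,g}>\tau_{\ell+1}$. Because $a_{\ell,g}\le\mu_{\ell+1,g}$, there are fewer than $2J$ of them at each level. They contribute at most $2J/G=O(N^{-1/4})$ to the average. For every other pair, (3) gives

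$$|\bar w_g^\top p_\ell|\le a_{\ell,g}/B+\tau_\ell.\tag{6}$$

**Low pairs** are the non-exceptional pairs with $a_{\ell,g}\le B\tau_\ell$. By (6), their signal is at most $2\tau_\ell$. We apply Proposition 5.2 to (4) with $\tau=\tau_\ell$.

If $\tau_\ell=\eta$, the $h$ given coordinates in $F$ limit the advantage to $h^{-1/2}$. Otherwise, at least $J-1$ blocks $g'\ne g$ have an index $j<\ell$ with $a_{j,g'}\ge\tau_\ell$. Each selects such an index with probability at least $1/(2s)$, so the advantage is at most $\sqrt{2s/J}=O(N^{-1/4})$.

**High pairs** are the rest, and satisfy $B\tau_\ell<a_{\ell,g}\le\tau_{\ell+1}$. Place each one in the bin $(\ell,i)$, where $i\ge1$ is the integer with

$$B^i\tau_\ell<a_{\ell,g}\le B^{i+1}\tau_\ell.$$

Level $\ell$ has at most $\log_B(\tau_{\ell+1}/\tau_\ell)$ non-empty bins. By telescoping and (5), the total number of non-empty bins is at most $L=\log_B(\sqrt N\,W)$.

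Order a bin by increasing $g$ and consider its $n$-th member. By (6), its signal is at most $2B^i\tau_\ell$. Each of the $n-1$ earlier members $g'$ selects $j(g')=\ell$ with probability $1/2$, and then contributes a term of magnitude above $B^i\tau_\ell$ to (4). Proposition 5.2 limits the advantage to $\sqrt{2/n}$.

The advantages in a bin of size $M$ therefore sum to at most $2\sqrt{2M}$. By Cauchy-Schwarz, the sum over all bins is at most $2\sqrt{LsG}$. High pairs thus contribute at most $4\sqrt{L/(sG)}$ to the average. The claim follows because $sG=\Theta(N)$ and $\log B=\Theta(\log N)$. □

### 5.3. Precision Attainable in One Pass

We use two standard facts about a matrix $A$ of independent uniform signs with at most $N$ rows and at most $N$ columns. In both, $C_1$ and $c_1$ are absolute positive constants, and we may take $C_1\ge1$.

- With probability at least $1-2e^{-N}$, we have $\|A\|\le C_1\sqrt N$ (Vershynin, 2018, Theorem 4.4.5).
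- For a fixed unit vector $\gamma$, a fixed subspace $Y$ of codimension $n$, and $a>0$, we have $\Pr[\mathrm{dist}(A\gamma,Y)<\sqrt n-a]\le2e^{-c_1a^2}$. This is Corollary 3.1 of Rudelson & Vershynin (2013), since the entries of $A\gamma$ are independent, centered, of unit variance, and uniformly subgaussian.

**Proposition 5.4.** *There are constants $c_0,c_2>0$ and $C_2>1$ such that the following holds with $h=\lfloor c_0N\rfloor$. For any rule as in Theorem 4.1, with probability at least $1-e^{-c_2N}$, every $t\le N^2\log N$ and every $w\in U_t$ satisfy the hypothesis of Proposition 5.3 with*

$$W=N\,C_2^{\lceil t/h\rceil}.$$

*Proof.* Take $c_0\le\kappa/4$ and divide the stream into stages of $h$ examples. Consider the stage following time $jh$. Let $Z$ be the $N\times h$ matrix of its signed examples, let $A$ consist of the rows of $Z$ in $F$, and let $Y=\{u_F:u\in U_{jh}\}$. The matrix $A$ has independent uniform signs and is independent of $Y$.

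For a set $D\subset F$ of size $h$, let $\mathbb R^D\subset\mathbb R^F$ denote the vectors supported on $D$. We first show that, except with probability $e^{-\Omega(N)}$, we have $\|A\|\le C_1\sqrt N$ and

$$\mathrm{dist}(A\gamma,\,Y+\mathbb R^D)\ge\frac{\sqrt{\kappa N}}8\|\gamma\|\qquad\text{for all such }D\text{ and all }\gamma\in\mathbb R^h.\tag{7}$$

The codimension of $Y+\mathbb R^D$ is at least $|F|-r-h\ge\kappa N/4$. For fixed $D$ and a fixed unit vector $\gamma$, the distance is therefore at least $\sqrt{\kappa N}/4$, except with probability $2e^{-c_1\kappa N/16}$.

There are at most $(eN/h)^h$ sets $D$. The unit sphere in $\mathbb R^h$ has a net of radius $\sqrt\kappa/(8C_1)$ with at most $(24C_1/\sqrt\kappa)^h$ points. For small enough $c_0$, the product of these counts is at most $e^{c_1\kappa N/32}$, so a union bound applies. Passing from the net to the sphere loses at most $\sqrt{\kappa N}/8$, by the bound on $\|A\|$. This proves (7). A further union bound makes these events hold in every stage that begins by time $N^2\log N$.

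On these events, we prove by induction on $j$ that

$$\|w_I\|\le\sqrt N\,C_2^{\,j}\,\|w_{F\setminus D}\|\qquad\text{for all }t\le jh,\ w\in U_t,\ |D|=h.\tag{8}$$

The case $j=0$ follows from the choice of $I$: each entry of $w^{(0)}$ in the non-empty set $F\setminus D$ is at least as large in magnitude as each entry in $I$.

For the inductive case, let $w\in U_t$ with $jh<t\le(j+1)h$. By Definition 2.2, we can write $w=u+Z\gamma$ with $u\in U_{jh}$. Put $\Delta=\|w_{F\setminus D}\|$ and $b=8/\sqrt\kappa$. Since $u_F\in Y$,

$$\Delta=\mathrm{dist}(u_F+A\gamma,\mathbb R^D)\ge\mathrm{dist}(A\gamma,Y+\mathbb R^D).$$

So (7) gives $\|\gamma\|\le b\Delta/\sqrt N$. It follows that

$$\|u_{F\setminus D}\|\le\Delta+\|A\gamma\|\le(1+bC_1)\Delta,\qquad\|Z\gamma\|\le N\|\gamma\|\le b\sqrt N\Delta.$$

Applying the inductive hypothesis to $u$ yields

$$\|w_I\|\le\|u_I\|+\|Z\gamma\|\le\sqrt N\,C_2^{\,j}(1+bC_1)\Delta+b\sqrt N\Delta.$$

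This proves (8) with $C_2=1+bC_1+b$.

Finally, let $D$ hold the $h$ entries of $w_F$ of largest magnitude. Each has magnitude at least $\|w_{F\setminus D}\|/\sqrt N$. By (8) with $j=\lceil t/h\rceil$, this is at least $\|w_I\|/W$. □

*Proof of Theorem 4.1.* The distribution is separable by Proposition 5.1. In Proposition 5.4 we have $h=\Theta(N)$ and $\log(NW)=O(\log N+t/N)$, so Proposition 5.3 gives (1).

Homogeneous halfspaces have VC dimension $N$. Therefore

$$\mathbb E\sup_w|\widehat{\mathrm{acc}}_t(w)-\mathrm{acc}(w)|=O(\sqrt{N/t})$$

(Vershynin, 2018, Theorem 8.3.23). By the bounded differences inequality, the supremum exceeds its mean by more than $\sqrt{N/t}$ with probability at most $e^{-2N}$. A union bound over $t$ gives (2). □

## 6. Matching Span Rule

The rule uses the first half of the stream to select a target vector and a metric. It uses the second half as a supply of directions along which to approach the target. First we check that such a history-dependent procedure can be expressed in the form of Definition 2.1.

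Following Liu et al. (2024), arrange all streams of length at most $T$ in a finite tree. A non-root node $n$ has parent $p(n)$ and last input $x_n$, and the root is node $0$.

**Proposition 6.1.** *Suppose $u_0=0$ and $u_n=u_{p(n)}+\gamma_nx_n$ at every non-root node. For any $w^{(0)}$, there is a span rule starting from $w^{(0)}$ whose weights at each node $n$ fit every signed example that $u_n$ fits.*

*Proof.* Set $f_0=w^{(0)}$ and $f_n=f_{p(n)}+b_nx_n$, choosing $b_n\in\{1,2\}$ so that $f_n\ne0$. The tree and the cube are finite. Hence, for small enough $\zeta>0$, each non-root vector $u_n+\zeta f_n$ is nonzero and fits every signed example that $u_n$ fits.

Define $w_n=a_n(u_n+\zeta f_n)$ with $a_0=1/\zeta$, choosing the other $a_n>0$ so that all the norms $\|w_n\|$ are distinct. Then $w_0=w^{(0)}$ and

$$w_n=\frac{a_n}{a_{p(n)}}w_{p(n)}+a_n(\gamma_n+\zeta b_n)x_n.$$

The old weights identify $p(n)$, and the new example then identifies $n$. Both coefficients are thus functions of the permitted arguments. On all other arguments, set $\alpha=1$ and $\beta=0$. □

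For the rest of this section, let

$$m=\lfloor T/2\rfloor,\qquad\lambda=\frac{\epsilon}{2000N},\qquad\delta=N^{-2N},\qquad K=\lceil\log_2(2mN/\delta)\rceil,$$

and write $x_1,\dots,x_m$ for the first $m$ inputs. Given a positive semidefinite matrix $R$ with range $V$ and a nonzero $d\in V$, define

$$\psi_{R,d}(x)=\frac{(x^\top R^+d)^2}{(x^\top R^+x)(d^\top R^+d)}\in[0,1]$$

for inputs $x\in V$, and $\psi_{R,d}(x)=0$ for other inputs. For $x\in V$, this is the fraction of $d^\top R^+d$ removed by an optimal step along $x$.

**Proposition 6.2.** *For any $x_1,\dots,x_m\in H^N$, there is a matrix*

$$R=\sum_{i\in\mathcal S}2^{k_i}x_ix_i^\top,\qquad|\mathcal S|\le4N,\quad k_i\in\{0,\dots,2K\},\tag{9}$$

*with range $V$, such that:*

*(a) at most $\epsilon m/4$ of the $x_i$ lie outside $V$;*

*(b) the nonzero eigenvalues of $R$ lie in $[\delta,4^K]$;*

*(c) $\sum_{i=1}^m\psi_{R,d}(x_i)\ge4\lambda m$ for every nonzero $d\in V$.*

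*Proof.* Consider $Q=\sum_i\omega_ix_ix_i^\top$ with non-negative integers $\omega_i$. Its nonzero eigenvalues are at least $\delta$. To see this, let the columns of $X$ be inputs of positive weight that form a basis for the range of $Q$. Then $Q\succeq XX^\top$. The nonzero eigenvalues of $XX^\top$ are each at most $N^2$, and their product is the positive integer $\det(X^\top X)$.

Set $\theta=1/(76\lambda m)$ and start with every $\omega_i=2^K$. As long as some $i$ has $\omega_ix_i^\top Q^+x_i>\theta$, replace $\omega_i$ by $\lfloor\omega_i/2\rfloor$. For such an $i$, the eigenvalue bound gives

$$x_i^\top(Q+\delta\,\mathrm{Id})^{-1}x_i\ge\tfrac12x_i^\top Q^+x_i.$$

By the matrix determinant lemma, each replacement multiplies $\det(Q+\delta\,\mathrm{Id})$ by at most $1-\theta/4$.

This determinant starts at no more than $(2^{K+1}mN)^N\le(4^K\delta)^N$ and never falls below $\delta^N$. So there are at most $6KN/\theta$ replacements. A weight needs more than $K$ replacements to reach zero, so at most $6N/\theta\le\epsilon m/4$ weights vanish. Let $V$ be the range of the final $Q$. Then (a) holds.

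Batson et al. (2012) show that any sum $Q$ of rank-one positive semidefinite $N\times N$ matrices has a non-negative reweighting $Q'$ with at most $4N$ terms and $Q\preceq Q'\preceq9Q$. Apply this to the terms of positive weight, and write $Q'=\sum_{i\in\mathcal S}\omega_i'x_ix_i^\top$. Let $k_i$ be the least non-negative integer with $2^{k_i}\ge\omega_i'$. Then $2^{k_i}\le2\omega_i'+\omega_i$, so the resulting matrix $R$ satisfies

$$Q\preceq R\preceq19Q.$$

In particular, $R$ has range $V$, and its trace is at most $19\cdot2^KmN\le4^K$. This gives (b) and $k_i\le2K$.

For (c), put $v=R^+d$. Whenever $\omega_i>0$, the stopping condition gives $x_i^\top R^+x_i\le x_i^\top Q^+x_i\le\theta/\omega_i$. Consequently,

$$\sum_i\psi_{R,d}(x_i)\ge\frac{\sum_i\omega_i(x_i^\top v)^2}{\theta\,v^\top Rv}=\frac{v^\top Qv}{\theta\,v^\top Rv}\ge\frac1{19\theta}=4\lambda m.\qquad\square$$

Because (9) involves few examples, property (c) carries over to the distribution.

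**Proposition 6.3.** *Suppose $x_1,\dots,x_m$ are independent copies of a random input $x$. Except with probability $(3mK)^{4N}e^{4N-2\lambda m}$, the matrix from Proposition 6.2 satisfies*

$$\mathbb E_x\,\psi_{R,d}(x)\ge\lambda\qquad\text{for every nonzero }d\in V.\tag{10}$$

*Proof.* There are at most $(m(2K+1)+1)^{4N}\le(3mK)^{4N}$ choices of indices and exponents in (9). Fix one choice and condition on the inputs it selects. This determines $R$.

If (10) fails, fix a vector $d$ witnessing the failure. Property (c) then requires the sum $\Sigma$ of $\psi_{R,d}(x_i)$ over the unselected inputs to be at least $4\lambda m-4N$. Those inputs are still independent copies of $x$. Since $e^a\le1+2a$ on $[0,1]$, we have $\mathbb Ee^\Sigma\le e^{2\lambda m}$. Markov's inequality bounds the probability of (c) by $e^{4N-2\lambda m}$, and a union bound over the choices finishes the proof. □

*Proof of Theorem 4.2.* We describe a history-dependent procedure with iterates $u^{(t)}$. It keeps $u^{(t)}=0$ for $t\le m$, and forever if the first $m$ examples are not separable. Otherwise, it computes $R$ and $V$ from Proposition 6.2 and continues as follows.

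**Target.** Take a vector that fits the first $m$ examples and is orthogonal to no vertex of the cube. Let $\mathcal Z$ be the set of vertices it fits. The polyhedron $\{w:w^\top z\ge1\ \forall z\in\mathcal Z\}$ is non-empty and contains no line, so it has a vertex $\hat w$.

This vertex solves $N$ independent equations $w^\top z=1$. Hence there are at most $2^{N^2}$ possibilities for it, and Cramer's rule gives $\|\hat w\|\le\sqrt N\,N!\le N^N$. Every signed example that $\hat w$ fits has $\hat w^\top z\ge1$. The target $v$ is the orthogonal projection of $\hat w$ onto $V$.

**Updates.** For $m<t\le T$, let $d=v-u^{(t-1)}$. If $x=x^{(t)}$ lies in $V$, set

$$u^{(t)}=u^{(t-1)}+\frac{x^\top R^+d}{x^\top R^+x}\,x.$$

Otherwise leave the iterate unchanged. The residual $d$ stays in $V$. While it is nonzero, each step multiplies $d^\top R^+d$ by $1-\psi_{R,d}(x)$.

Initially $d^\top R^+d\le\|v\|^2/\delta\le\delta^{-2}\le4^K$, and by (b) we always have $\|d\|^2\le4^Kd^\top R^+d$. Conditional on a first half that satisfies (10), we therefore obtain

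$$\mathbb E\|v-u^{(T)}\|^2\le16^Ke^{-\lambda m}.$$

Thus $\|v-u^{(T)}\|<N^{-1/2}$, except with probability $N16^Ke^{-\lambda m}$. In that case $u^{(T)}$ fits every signed example outside

$$\mathcal E=\{z:z\notin V\ \text{ or }\ \hat w^\top z\le0\},$$

because such an example has $v^\top z=\hat w^\top z\ge1$ and $\|z\|=\sqrt N$.

**Accuracy.** By (a), at most $\epsilon m/4$ of the first $m$ examples lie in $\mathcal E$. Since $V$ is spanned by at most $N$ cube vertices, there are at most $4^{N^2}$ possibilities for $\mathcal E$. A Chernoff bound and a union bound give $P(\mathcal E)\le\epsilon/2$, except with probability $4^{N^2}e^{-\epsilon m/16}$. Given this, at most an $\epsilon$ fraction of the remaining examples lie in $\mathcal E$, except with probability $e^{-\epsilon m/6}$.

Both accuracies of $u^{(T)}$ are therefore at least $1-\epsilon$, except with probability at most

$$(3mK)^{4N}e^{4N-2\lambda m}+N16^Ke^{-\lambda m}+4^{N^2}e^{-\epsilon m/16}+e^{-\epsilon m/6}.$$

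Since $m\ge N$, we have $K=O(N\log m)$. The first two terms are thus at most $\exp(O(N\log m)-\epsilon m/(2000N))$. When $T\ge CN^2\log(N/\epsilon)/\epsilon$ with $C$ large, the whole sum is at most $e^{-N}$. The procedure does not depend on $P$, and Proposition 6.1 converts it into a span rule. □

## 7. Discussion and Limitations

Our results show that the obstruction found by Liu et al. (2024) can affect nearly half of a training set, survives independent sampling, and extends to generalization. It is not caused by missing information, since Theorem 4.1 applies to rules that already know a separator. Such rules fail because the available update directions let them approach the separator only slowly.

The hard distribution is a worst case with a very small margin, and the bounds are asymptotic with unoptimized constants. We make no claim about uniform inputs or natural data. Definition 2.2 also excludes multiplicative updates and per-coordinate step sizes, and it requires a fixed initial weight vector with any other stored vectors starting at zero.

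The matching rule records its history in the norm of the weight vector and performs substantial computation. Definition 2.1 permits this, so no lower bound of larger order holds for the whole family in the range of Corollary 4.3. Whether a rule with $O(N)$ arithmetic operations per example can achieve the same sample complexity remains open. So do the exact dependence on $\epsilon$ when it is superpolynomially small, and the transition to linear sample complexity when $r=N-o(N)$.

## Impact Statement

This work is theoretical. It may help researchers recognize when tuning step sizes or enlarging a small buffer cannot improve a single-pass learner. We foresee no direct negative consequences.
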